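# A Direct Proof of the Corrected Gumbel Limit for Partially Linear Panel Data Models with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yang and Li (2017) state a Gumbel limit for the maximum deviation of the profile least-squares estimator of the nonparametric component in a partially linear panel data model with fixed effects. We show that this statement is false as printed, even for a uniform design with independent normal errors. Estimating the fixed effects turns the smoothing kernel $K$ into another kernel $L$, and the variance and centering must be computed from $L$. We prove the corrected limit for the same estimator, on the whole interval, and for all the original kernels and bandwidths, under explicit additional identification, regularity and moment conditions. The proof uses no strong approximation and no earlier result on panel estimators.

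**Key words:** simultaneous confidence band, panel data, fixed effects, equivalent kernel.

**MR Subject Classification:** 62G08; 62G15; 62G20.

## 1 Introduction

Gumbel limits for kernel estimators go back to Bickel and Rosenblatt (1973), who combined a strong approximation with the Gaussian extreme value theory of Pickands (1969). Fan and Zhang (2000) obtained such limits for varying-coefficient models, Liu and Wu (2010) for time series, and Li, Peng and Tong (2013) studied nonparametric panels with fixed effects.

This paper concerns the model

$$Y_{it}=X_{it}^\top\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{1.1}$$

Here $X_{it}\in\mathbb R^p$, $Z_{it}\in[0,1]$, $\sum_i\alpha_i=0$, and $T$ is fixed as $n\to\infty$. Su and Ullah (2006) proposed a profile least-squares estimator $\hat g$. The main theorem (Theorem 2) of Yang, Yang and Li (2017), henceforth YYL, asserts a Gumbel limit for its maximum deviation. Their argument imports five lemmas and a pointwise limit theorem from Su and Ullah (2006) and Zhang et al. (2011), and then applies the results of Fan and Zhang (2000).

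**That theorem cannot be proved as printed.** Its variance is wrong, and its moment condition is too weak. We give counterexamples to both points and prove a corrected theorem. We know of no earlier correction.

The proof has two parts. A matrix identity shows that the weights of $\hat g$ are, to first order, the within-individual deviations of the weights of a kernel $L$. One interpolation then compares the estimation error directly with a stationary Gaussian process. This step handles non-normality, heteroscedasticity and dependence within individuals together. We need no coupling, no anti-concentration inequality and no limit distribution for $\hat\beta$. Apart from textbook tools, the only result quoted is the Gumbel law for a stationary Gaussian process.

Several devices are borrowed. The interpolation with a smooth maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The series for the inverse of a band matrix is the idea of Demko, Moss and Smith (1984). The compactness argument is familiar from backfitting (Mammen, Linton and Nielsen, 1999), and the Gram matrix estimate from series regression (Newey, 1997).

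Section 2 defines the estimator and states the results. The Appendix contains the proofs.

## 2 Estimation procedure and asymptotic properties

### 2.1 Estimation procedure

Put $N=nT$ and stack (1.1) as $Y=X\beta+\mathbf g+D\alpha+V$. The $n-1$ columns of $D$ span the vectors that are constant within individuals and sum to zero.

Let $m(z)\in\mathbb R^N$ be the vector of local linear weights at $z$, with kernel $K$ and bandwidth $h$. Let $M$ be the matrix with rows $m(Z_{it})^\top$. The pair $(\hat\beta,\hat\alpha)$ minimizes $\|(I-M)(Y-X\theta-Da)\|_2$ over $(\theta,a)$. Write

$$P=(I-M)^\top(I-M),\qquad G=D(D^\top PD)^{-1}D^\top,\qquad Q=I-GP.$$

The estimator, which is (2.13) of YYL, is

$$\hat g(z)=w(z)^\top(Y-X\hat\beta),\qquad w(z)=Q^\top m(z).\tag{2.1}$$

### 2.2 Asymptotic properties

Let $X_i,Z_i,V_i$ collect the $T$ observations of individual $i$, and let $\mathcal D$ be generated by all the covariates. For $x\in\mathbb R^N$ write $\tilde x_{it}=x_{it}-T^{-1}\sum_sx_{is}$. The following conditions are contained in those of YYL.

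- **(C1)** The $(X_i,Z_i,V_i)$ are i.i.d., $E(V_i\mid X_i,Z_i)=0$, $E|X_{it}|^2<\infty$, and $E|V_i|^q<\infty$ for some $q>2$.
- **(C2)** $Z_{it}$ has a density $f_t$ that is bounded away from zero and infinity on $[0,1]$.
- **(C3)** $g$ is twice continuously differentiable on $[0,1]$.
- **(C4)** $K$ is a symmetric density, absolutely continuous on its support $[-A,A]$. If $K(A)=0$, then $K'\in L^2$.
- **(C5)** $nh^3/\log n\to\infty$ and $nh^5\log n\to0$.

Define

$$f=\sum_tf_t,\qquad \bar\sigma^2(z)=\sum_tE(\tilde V_{it}^2\mid Z_{it}=z)f_t(z),\qquad b(z)=\tfrac12h^2g''(z)\int u^2K(u)\,du.$$

We add three conditions that YYL do not list.

- **(A1)** $T\ge2$, and $(Z_{is},Z_{it})$ has a bounded density for $s\ne t$. If $\phi\in L^2[0,1]$ and $X_{it}^\top\theta+\phi(Z_{it})$ is almost surely the same for all $t$, then $\theta=0$ and $\phi$ is constant.
- **(A2)** $f$ and $\bar\sigma^2$ are positive and Hölder continuous on $[0,1]$, with any exponent. Also $E(|V_i|^2\mid X_i,Z_i)$ and $E(|X_{is}|\mid Z_{it})$ are bounded for all $s,t$.
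- **(A3)** $n^{1/q}/\sqrt{nh}=O(n^{-c})$ for some $c>0$.

Let $\chi$ be the characteristic function of $K$. The *equivalent kernel* $L$ is the function with Fourier transform $T\chi/\{T-1+(1-\chi)^2\}$. Equivalently,

$$L=K+\kappa*L,\qquad \kappa=(2K-K*K)/T.\tag{2.2}$$

Put $\nu_0=\int K^2$, $\nu_L=\int L^2$, $a_n=(-2\log h)^{1/2}$ and $\Sigma(z)=\nu_L\bar\sigma^2(z)/f^2(z)$.

**Theorem 1.** *Under (C1)–(C5) and (A1)–(A3), for every real $u$,*

$$P\Big\{a_n\Big(\sup_{z\in[0,1]}\sqrt{nh/\Sigma(z)}\,\big|\hat g(z)-g(z)-b(z)\big|-d_n\Big)<u\Big\}\longrightarrow\exp(-2e^{-u}),\tag{2.3}$$

*where*

$$d_n=a_n+\frac1{a_n}\times\begin{cases}\log\dfrac{K^2(A)}{\nu_L\sqrt\pi}+\dfrac12\log\log h^{-1},&K(A)\ne0,\\[2ex] \log\Big\{\dfrac1{2\pi}\Big(\nu_L^{-1}\displaystyle\int (L')^2\Big)^{1/2}\Big\},&K(A)=0.\end{cases}$$

YYL assert (2.3) with $K$ in place of $L$, and with two further differences. Their $\bar\sigma^2$ has $f$ where ours has $f_t$, presumably a misprint. When $K(A)=0$, their constant inside the logarithm is $\int(K')^2/(4\pi\nu_0)$. The next theorem shows that repairing these two points does not save the statement.

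**Theorem 2.** *Let $T\ge3$, $p=1$, $g=0$, $\alpha_i=0$ and $h=n^{-\rho}$ with $1/5<\rho<1/3$, and let $K$ be the Epanechnikov kernel. Let all the $Z_{it},X_{it},V_{it}$ be independent, with $Z_{it}$ uniform and $X_{it}$ standard normal. All the conditions of YYL hold in both cases below.*

1. *Let $V_{it}$ be standard normal. For every $u$, the probability in YYL's Theorem 2 tends to $1$ with $\bar\sigma^2$ as printed there, and to $0$ with $\bar\sigma^2$ as defined here.*
2. *Let $V_{it}$ be symmetric with $P(|V_{it}|>x)=x^{-q_0}$ for $x\ge1$, where $2<q_0<2/(1-\rho)$. Then, for some $c>0$, $\sqrt{nh}\sup_z|\hat g-g-b|>n^c$ with probability at least $1/2-o(1)$.*

**Remark 1.** Some condition like (A1) is unavoidable, since $g$ is confounded with the fixed effects when $Z_{i1}=\dots=Z_{iT}$. For $h\asymp n^{-\rho}$, condition (A3) reads $q>2/(1-\rho)$, as in Liu and Wu (2010, Proposition 2.1). Theorem 2 shows that this exponent cannot be lowered. Three moments suffice for every $\rho<1/3$, and any $q>3$ covers all of (C5). We do not claim that (A1) and (A2) are the weakest possible conditions.

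**Remark 2.** The error in YYL is in the treatment of their term $J_{13}$. There $m(z)^\top QV$ is replaced by $m(z)^\top\tilde V$, using an entrywise bound on $(D^\top PD)^{-1}$. The discarded part has the same order as the part retained. For the unobservable process $m(z)^\top\tilde V$, the proof of Theorem 1 applies with $Q$ replaced by $x\mapsto\tilde x$, and gives (2.3) with $L=K$.

### 2.3 Simultaneous confidence band for the nonparametric function

By (C5), $b(z)=o\{(nh\log n)^{-1/2}\}$ uniformly, so the bias may be dropped. A band of asymptotic level $1-\alpha$ is

$$\hat g(z)\pm\sqrt{\Sigma(z)/(nh)}\,\Big(d_n+\frac{\log2-\log\{-\log(1-\alpha)\}}{a_n}\Big).$$

Any estimator with $\sup_z|\hat\Sigma/\Sigma-1|=o_p(1/\log n)$ may replace $\Sigma$. The constants $\nu_L$ and $\int(L')^2$ follow from $\chi$ by Plancherel's formula. We do not treat YYL's derivative band, plug-in variance estimator or bootstrap.

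## 3 Appendix: proofs of the main results

**Notation.** The indices $k,l$ run over the pairs $(i,t)$. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for vector norms and the induced matrix norms, so that $\|B\|_2^2\le\|B\|_1\|B\|_\infty$. The positive constants $C,c$ may change from line to line, and $\varepsilon$ stands for $n^{-c}$. For vectors and matrices, $O(\cdot)$ is entrywise. Bounds on functions of the design hold uniformly, on a $\mathcal D$-measurable event whose probability tends to one.

By (C5), $n^{-1/3}\le h\le n^{-1/5}$ for large $n$. Put

$$\delta=\log^{-3}n,\quad J=\lceil1/(\delta h)\rceil,\quad\mathcal G=\{0,1/J,\dots,1\},\quad\mathcal I=[h\log^2n,\,1-h\log^2n].$$

Let $\Pi$ be the orthogonal projection onto the columns of $D$. It takes individual means and subtracts the grand mean. Set $W=I-\Pi$ and $S=I-P=M+M^\top-M^\top M$. For a function $\psi$, let $\psi[z]$ be the vector with entries $\psi\{(Z_k-z)/h\}$.

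We use three elementary facts.

*Local averages.* Let $\omega_{it}$ be $1$, or $E(\tilde V_{it}^2\mid\mathcal D)$, or $\sum_s|X_{is}|$. Put $f_\omega(z)=\sum_tf_t(z)E(\omega_{it}\mid Z_{it}=z)$ on $[0,1]$, and $f_\omega=0$ elsewhere. In the three cases $f_\omega$ is $f$, $\bar\sigma^2$ and a bounded function.

For each $t$, the sum $\sum_i\omega_{it}1\{Z_{it}\le x\}$ is within $O_p(\sqrt n)$ of its mean, uniformly in $x$. To see this, symmetrize, order the $Z_{it}$ and apply Doob's maximal inequality. Since $h\sqrt n\ge n^{1/6}$, integration by parts gives

$$(nh)^{-1}\omega^\top\psi[z]=\int\psi(u)f_\omega(z+uh)\,du+O(\varepsilon),\tag{3.1}$$

uniformly over $\psi$ with bounded supremum and total variation. In particular, an interval of length $h$ carries $\omega$-weight $O(nh)$.

*Pairs.* By (A1), Chernoff's inequality and a union bound, each square of an $h$-mesh contains $O(nh^2)$ of the pairs $(Z_{is},Z_{it})$ with $s\ne t$. Call $x$ *local* if $|x_k|\le C(nh)^{-1}e^{-c|Z_k-z|/h}$ for some $z$. Summing over the mesh shows that, for local $x$ and $y$,

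$$\|x\|_1=O(1),\qquad\sum_i\sum_{s\ne t}|x_{is}y_{it}|=O(n^{-1}),\qquad x^\top(\Pi-I/T)y=O(n^{-1}).\tag{3.2}$$

The third bound follows from the first two.

*A series.* If $\mathcal P$ is a self-adjoint operator with $0\le\mathcal P\le C_0$, then

$$T(T-1+\mathcal P)^{-1}=\frac{T}{T-1+C_0}\sum_{j\ge0}H^j,\qquad H=\frac{C_0-\mathcal P}{T-1+C_0}.\tag{3.3}$$

Here $\|H\|\le\vartheta:=C_0/(T-1+C_0)<1$.

We also quote the following theorem (Seleznjev, 1991; restated as Theorem A(iv) in Tan, Hashorva and Peng, 2012). Let $\eta$ be a continuous centered stationary Gaussian process with unit variance and correlation $r$. Suppose that $|r(t)|<1$ for $t\neq0$, that $r(t)\log t\to0$ at infinity, and that $r(t)=1-C_r|t|^j+o(|t|^j)$ at zero, where $C_r>0$ and $j\in\{1,2\}$. Put $a=(2\log x)^{1/2}$, $H_1=1$ and $H_2=\pi^{-1/2}$. Then, as $x\to\infty$,

$$P\Big\{a\Big(\sup_{[0,x]}|\eta|-a\Big)-\log\frac{C_r^{1/j}H_j\,a^{2/j-1}}{\sqrt{2\pi}}\le u\Big\}\longrightarrow\exp(-2e^{-u}).\tag{3.4}$$

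Lemmas 1–5 assume the conditions of Theorem 1 except (A3).

**Lemma 1.**

1. *The weight $m_k(z)$ vanishes when $|Z_k-z|>Ah$. As a function of $Z_k$, it has supremum and total variation $O\{1/(nh)\}$.*
2. *For $z\in[Ah,1-Ah]$, $nhf(z)m(z)=K[z]+O(\varepsilon)$.*
3. *If $|z-z'|\le\delta h$, then $\|m(z)-m(z')\|_1\le C\delta$.*

*Proof.* Put $K_j(u)=u^jK(u)$. Then $nh\,m(z)=c_0(z)K_0[z]+c_1(z)K_1[z]$, where $(c_0,c_1)$ is the first row of the inverse of the matrix with entries $(nh)^{-1}\sum_kK_{j+j'}[z]_k$, $j,j'\in\{0,1\}$.

By (3.1), these entries equal $\int K_{j+j'}(u)f(z+uh)\,du+O(\varepsilon)$. The matrix is uniformly positive definite, because $[0,1]$ contains at least one half of the kernel window. For $z\in[Ah,1-Ah]$ it equals $f(z)\operatorname{diag}(1,\int K_2)+O(\varepsilon)$. This proves parts 1 and 2.

For $|t|\le\delta$, the function $|K_j(\cdot+t)-K_j|$ has integral $O(\delta)$. So (3.1) gives $\|K_j[z]-K_j[z']\|_1\le C\delta nh$. Hence $c_0$ and $c_1$ change by $O(\delta)$, and part 3 follows. ∎

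Consequently, the rows and columns of $M$ and $S$ are local, and $S_{kl}=0$ when $|Z_k-Z_l|>2Ah$. The matrices $M,S,P$ are bounded in all three norms.

**Lemma 2.** *The kernel $L$ has bounded variation, and $|L(u)|\le Ce^{-c|u|}$. Let $\eta$ be a centered stationary Gaussian process with covariance $r(t)=\nu_L^{-1}\int L(u)L(u+t)\,du$. Then $a_n(\max_{z\in\mathcal G\cap\mathcal I}|\eta(z/h)|-d_n)$ has limiting distribution function $\exp(-2e^{-u})$.*

*Proof.* On $L^2(\mathbb R)$ let $\mathcal P=(I-K*)^2$, so that $L=T(T-1+\mathcal P)^{-1}K$. In (3.3), $H^jK$ vanishes for $|u|>(2j+1)A$. Thus the $L^2$ tails of $L$ decay exponentially.

The function $\kappa$ has compact support and bounded variation. Hence (2.2) gives the pointwise decay, and $\kappa*L$ has a derivative in $L^1\cap L^2$. Therefore $L=K(A)1_{[-A,A]}+L_0$, where $L_0$ is absolutely continuous and $L_0'\in L^1$. If $K(A)=0$, then also $L'\in L^2$.

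The increment $L_0(\cdot+t)-L_0$ has $L^1$ norm $O(|t|)$ and supremum $o(1)$ as $t\to0$. It follows that

$$2\nu_L\{1-r(t)\}=\int\{L(u+t)-L(u)\}^2du\sim\begin{cases}2K^2(A)|t|,&K(A)\ne0,\\ t^2\int(L')^2,&K(A)=0.\end{cases}$$

Moreover, $r$ decays exponentially, and $|r(t)|<1$ for $t\ne0$ by the Cauchy–Schwarz inequality. Applying (3.4) on an interval of length $|\mathcal I|/h\sim1/h$ gives the stated limit for the supremum over $\mathcal I$.

Finally, $E\{\eta(s)-\eta(t)\}^2\le C|s-t|$. By Dudley's entropy bound, $\eta$ has a continuous version whose expected oscillation over distances at most $\delta$ in $[0,1/h]$ is

$$O\Big(\int_0^{C\sqrt\delta}\sqrt{\log\{C/(hx^2)\}}\,dx\Big)=O(\sqrt{\delta\log n})=o(1/a_n).$$

So the supremum may be replaced by the maximum over the grid. ∎

**Lemma 3.** *For all $\theta$ and $a$, $\ \|(I-M)(X\theta+Da)\|_2\ge c(\sqrt n\,|\theta|+\|Da\|_2)$.*

*Proof.* For $(\theta,\phi)\in\mathbb R^p\times L^2[0,1]$, put $U_{it}=X_{it}^\top\theta+\phi(Z_{it})$ and

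$$\mathcal E(\theta,\phi)=E\sum_t\tilde U_{1t}^2+T^{-1}\Big(E\sum_tU_{1t}\Big)^2.$$

This quadratic form differs from $|\theta|^2+(1-1/T)\int\phi^2f$ by finite-rank terms and by multiples of $E\phi(Z_{1s})\phi(Z_{1t})$, $s\ne t$. The latter are compact forms, because the pair densities are bounded. By (A1), $\mathcal E$ vanishes only at zero. The Fredholm alternative therefore gives $\mathcal E\ge c(|\theta|^2+\int\phi^2)$.

The empirical version of $\mathcal E$ is $n^{-1}\|WU\|_2^2$. Restrict $\phi$ to step functions on the $J$ cells of $\mathcal G$, with the normalized indicators as an orthonormal basis. The vector of these indicators has squared length $J$ at every point. So the empirical first and second moments that involve indicators have total mean squared error $O(J^2/n)=o(1)$. Those involving only $X$ converge by the law of large numbers. Hence, uniformly in $\theta$ and in step functions $\phi$,

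$$\sqrt n\,|\theta|+\|U\|_2\le C\sqrt n\Big(|\theta|^2+\int\phi^2\Big)^{1/2}\le C\|WU\|_2.\tag{3.5}$$

Form $\bar M$ from $M$ by evaluating $m$ at the left endpoint of the cell of $Z_k$ instead of at $Z_k$. Lemma 1 gives $\|M-\bar M\|_\infty\le C\delta$ and $\|M-\bar M\|_1\le C$. Thus $\|M-\bar M\|_2\le C\sqrt\delta$.

Let $x=X\theta+Da$ and $y=(I-\bar M)x$. Since $\bar Mx$ is a step function of $Z_k$, we have $y=U+Da$ with $U$ as in (3.5), and $Wy=WU$. Therefore

$$\sqrt n\,|\theta|+\|Da\|_2\le C\|y\|_2\le C\|(I-M)x\|_2+C\sqrt\delta\,(\sqrt n\,|\theta|+\|Da\|_2).$$

The last term is absorbed into the left side. ∎

**Lemma 4.** *The matrices $G$ and $Q$ are bounded in all three norms.*

*Proof.* Lemma 3 gives $\|G\|_2\le C$. Since $G$ is symmetric and $Q=I-GP$, it suffices to bound $\|G\|_\infty$.

Let $R=(I-S/T)^{-1}=T(T-1+P)^{-1}$, and expand it by (3.3). For a column $S_k$ of $S$, the vector $H^jS_k$ is supported on $|Z_l-Z_k|\le2(j+1)Ah$. It therefore has at most $C(j+1)nh$ nonzero entries, and its Euclidean norm is at most $C\vartheta^j(nh)^{-1/2}$. Hence $\|H^jS_k\|_1\le C\sqrt{j+1}\,\vartheta^j$, and $\|RS\|_1\le C$. As $R=I+RS/T$ is symmetric, $\|R\|_\infty\le C$.

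The identity $\Pi PG=\Pi$ reads $G=\Pi+\Pi SG$. Multiplying by $S$ and solving for $SG$ gives

$$SG=R(S\Pi+FG),\qquad F=S(\Pi-I/T)S.$$

By (3.2), $F=O(1/n)$, so $\|FGx\|_\infty\le Cn^{-1/2}\|Gx\|_2\le C\|x\|_\infty$. Thus $\|SG\|_\infty\le C$, and then $\|G\|_\infty\le C$. ∎

In particular, $\|w(z)\|_1\le C$ and $\|w(z)\|_\infty\le C/(nh)$.

**Lemma 5.**

1. *$\sup_{z\in[0,1]}|\hat g(z)-g(z)-b(z)-w(z)^\top V|=o_p\{(nh\log n)^{-1/2}\}$.*
2. *Let $\lambda(z)=L[z]/\{nhf(z)\}$. For $z\in\mathcal I$, $\ w(z)=\tilde\lambda(z)+O\{\varepsilon/(nh)\}$.*

*Proof.* (1) Since $QD=0$, we have $\hat g(z)=w(z)^\top\{\mathbf g+V-X(\hat\beta-\beta)\}$.

The weights $m(z)$ reproduce linear functions, so $m(z)^\top\mathbf g-g(z)=O(h^2)$. Hence $(I-M)\mathbf g$ and $P\mathbf g$ are $O(h^2)$. Lemma 4 now gives

$$w(z)^\top\mathbf g-g(z)=m(z)^\top\mathbf g-g(z)-m(z)^\top GP\mathbf g=O(h^2).$$

A least-squares fit is no longer than its response vector. By Lemma 3, therefore, $\hat\beta-\beta=\Lambda(I-M)(\mathbf g+V)$ for a $\mathcal D$-measurable $p\times N$ matrix $\Lambda$ with $\|\Lambda\|_2\le Cn^{-1/2}$. Since $\operatorname{Cov}(V\mid\mathcal D)$ has bounded norm, $\hat\beta-\beta=O_p(h^2+n^{-1/2})$.

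From $Q\Pi=0$ and $GW=0$ we get $Q=W+GSW$. For a column $x$ of $X$, (3.1) with $\omega_{it}=\sum_s|X_{is}|$ shows that $m(z)^\top Wx$ and $SWx$ are $O(1)$. So $w(z)^\top X=O(1)$. The total remainder is $O_p(h^2+n^{-1/2})$, which has the stated order by (C5).

(2) Since $Q^\top W=W$ and $Q^\top P\Pi=0$, we have the exact identity

$$w-W\lambda=Q^\top(m-\lambda+S\Pi\lambda).\tag{3.6}$$

The vector $\lambda$ is local. By (3.2), $W\lambda=\tilde\lambda+O(1/n)$ and $S\Pi\lambda=S\lambda/T+O(1/n)$. Also $1/n=h/(nh)$. In view of Lemma 1(2), Lemma 4 and (2.2), it remains to show that

$$SL[z]/T=(\kappa*L)[z]+O(\varepsilon).\tag{3.7}$$

Let $Z_k\in[2Ah,1-2Ah]$. By Lemma 1(2) and the Hölder continuity of $f$, both the $k$th row and the $k$th column of $M$ equal $K[Z_k]/\{nhf(Z_k)\}$, up to $O\{\varepsilon/(nh)\}$ on $O(nh)$ entries. By (3.1), the $k$th entries of $M\psi[z]$ and $M^\top\psi[z]$ therefore both equal $(K*\psi)[z]_k+O(\varepsilon)$, for $\psi=L$ and for $\psi=K*L$.

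This proves (3.7) at the entries with $Z_k\in[3Ah,1-3Ah]$. At the other entries both sides are $O(e^{-c\log^2n})$, because $z\in\mathcal I$. ∎

**Lemma 6.** *Let $\xi=\sum_{i=1}^n\xi_i$ be a sum of independent centered vectors of dimension at most $n$, with $\|\xi_i\|_\infty\le C\varepsilon$. Let $\zeta$ be a centered Gaussian vector with unit variances, and suppose that $\operatorname{Cov}\xi=\operatorname{Cov}\zeta+O(\varepsilon)$. Write $\max x$ for the largest coordinate of $x$. Then, uniformly in $y$,*

$$P\Big(\max\zeta\le y-\frac2{\log n}\Big)-o(1)\le P(\max\xi\le y)\le P\Big(\max\zeta\le y+\frac2{\log n}\Big)+o(1).$$

*Proof.* Put $\gamma=\log^3n$, and define

$$\Phi(x)=\Big(1+\sum_je^{\gamma(x_j-y)}\Big)^{-1},\qquad\pi_j(x)=e^{\gamma(x_j-y)}\Phi(x).$$

Then $\Phi=1-o(1)$ when $\max x\le y-1/\log n$, and $\Phi=o(1)$ when $\max x\ge y+1/\log n$. It suffices to prove that $E\Phi(\xi)-E\Phi(\zeta)\to0$ uniformly in $y$.

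We have $\sum_j\pi_j\le1$ and $\nabla^2\Phi=\gamma^2\Phi\,(2\pi\pi^\top-\operatorname{diag}\pi)$. A shift of $x$ by $O(\varepsilon)$ multiplies $\Phi$ and each $\pi_j$ by $1+O(\gamma\varepsilon)$. By the Cauchy–Schwarz inequality, it therefore changes $v^\top\nabla^2\Phi(x)v$ by at most $C\gamma^3\varepsilon\sum_j\pi_j(x)v_j^2$.

Take $\xi$, $\zeta$ and copies $\xi_i^*$ of the $\xi_i$ to be independent. Put $U=\sqrt t\,\xi+\sqrt{1-t}\,\zeta$ and $U_i=U-\sqrt t\,\xi_i$. Since $E\,\nabla\Phi(U_i)^\top\xi_i=0$, Taylor's formula and Gaussian integration by parts give

$$2\frac d{dt}E\Phi(U)=\sum_i\int_0^1E\big[\xi_i^{*\top}\nabla^2\Phi(U_i+s\sqrt t\,\xi_i^*)\,\xi_i^*\big]ds-E\operatorname{tr}\{\nabla^2\Phi(U)\operatorname{Cov}\zeta\}.$$

Replace each argument $U_i+s\sqrt t\,\xi_i^*$ by $U$. The total error is at most

$$C\gamma^3\varepsilon\,E\sum_j\pi_j(U)(\operatorname{Cov}\xi)_{jj}=O(\gamma^3\varepsilon).$$

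What remains is $E\operatorname{tr}\{\nabla^2\Phi(U)(\operatorname{Cov}\xi-\operatorname{Cov}\zeta)\}=O(\gamma^2\varepsilon)$. Integrating over $t\in(0,1)$ finishes the proof. ∎

**Proof of Theorem 1.** By Lemma 5(1), we may replace $\hat g-g-b$ by $w(z)^\top V$. We work conditionally on $\mathcal D$, and add to the design event the bound $\sum_iE(|V_i|^q\mid\mathcal D)\le n\log n$, which holds with probability tending to one.

*Step 1: truncation.* Put $\tau=n^{1/q}$, so that $\tau/\sqrt{nh}=O(\varepsilon)$ by (A3). Define

$$e_i=E(V_i1\{|V_i|>\tau\}\mid\mathcal D),\qquad V_i^\circ=V_i1\{|V_i|\le\tau\}+e_i.$$

The $V_i^\circ$ are conditionally independent and centered, with $|V_i^\circ|\le2\tau$ and bounded conditional variances. We have $P(\max_i|V_i|>\tau)\to0$, and

$$\sum_i|e_i|\le\tau\log n,\qquad\sum_i\|\operatorname{Cov}(V_i\mid\mathcal D)-\operatorname{Cov}(V_i^\circ\mid\mathcal D)\|_2\le2\tau^2\log n.$$

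Recall that $\|w(z)\|_\infty\le C/(nh)$. Replacing $V$ by $V^\circ$ thus changes $\sqrt{nh}\,w(z)^\top V$ by $O_p(\varepsilon)$ uniformly, and changes its conditional covariances by $O(\varepsilon)$. It suffices to study

$$\xi(z)=\sqrt{nh/\Sigma(z)}\;m(z)^\top QV^\circ.$$

*Step 2: reduction to the interior grid.* Bernstein's inequality and Lemma 4 give, for $\mathcal D$-measurable $v$ and $y>0$,

$$P\big\{|v^\top QV^\circ|>C(\|v\|_2\sqrt y+\tau\|v\|_\infty y)\mid\mathcal D\big\}\le2e^{-y}.\tag{3.8}$$

Order the indices by $Z_k$, and call a set of consecutive indices a run. There are at most $N^2$ runs. Taking $y=3\log N$, we find that with probability tending to one every run $B$ satisfies

$$|1_B^\top QV^\circ|\le C\big(\sqrt{|B|\log n}+\tau\log n\big).$$

Any $v\ge0$ equals $\int_0^\infty1_{\{v>x\}}\,dx$. The size of $\{v>x\}$ integrates to $\|v\|_1$. Its number of maximal runs integrates to at most the total variation $\operatorname{TV}(v)$ of the ordered sequence, padded with zeros. Apply the Cauchy–Schwarz inequality, and split a general $v$ into positive and negative parts. This gives, simultaneously for all $v$,

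$$|v^\top QV^\circ|\le C\sqrt{\operatorname{TV}(v)\,\|v\|_1\log n}+C\operatorname{TV}(v)\,\tau\log n.$$

Take $v=m(z)/\sqrt{\Sigma(z)}-m(z')/\sqrt{\Sigma(z')}$ with $|z-z'|\le\delta h$. By Lemma 1 and (A2), $\operatorname{TV}(v)\le C/(nh)$ and $\|v\|_1\le C\delta$. Hence

$$|\xi(z)-\xi(z')|\le C\sqrt{\delta\log n}+O(\varepsilon)=o(1/a_n).$$

So the supremum over $[0,1]$ may be replaced by the maximum over $\mathcal G$.

Only $O(\log^5n)$ grid points lie outside $\mathcal I$. By (3.8) with $y=6\log\log n$, the maximum of $|\xi|$ over them is $O_p(\sqrt{\log\log n})$. Since $d_n\sim a_n\asymp\sqrt{\log n}$, these points can be ignored.

*Step 3: covariances.* Let $z,z'\in\mathcal I$. Step 1, Lemma 5(2) and the bounds $\|w\|_1,\|\lambda\|_1\le C$ give

$$\sqrt{\Sigma(z)\Sigma(z')}\operatorname{Cov}\{\xi(z),\xi(z')\mid\mathcal D\}=nh\,\lambda(z)^\top\operatorname{Cov}(\tilde V\mid\mathcal D)\lambda(z')+O(\varepsilon).$$

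The matrix $\operatorname{Cov}(\tilde V\mid\mathcal D)$ is block diagonal with bounded entries. By (3.2), its off-diagonal entries contribute $O(h)$. By (3.1), its diagonal contributes

$$\frac1{f(z)f(z')}\int L(u)L\Big(u+\frac{z-z'}h\Big)\bar\sigma^2(z+uh)\,du+O(\varepsilon).$$

Since $\bar\sigma$ is Hölder continuous and $L$ and $r$ decay exponentially,

$$\operatorname{Cov}\{\xi(z),\xi(z')\mid\mathcal D\}=\frac{\bar\sigma(z)}{\bar\sigma(z')}\,r\Big(\frac{z-z'}h\Big)+O(\varepsilon)=r\Big(\frac{z-z'}h\Big)+O(\varepsilon).$$

*Step 4: comparison.* Each individual contributes $O(\tau/\sqrt{nh})=O(\varepsilon)$ to $\xi(z)$. Lemma 6 therefore applies to the vectors with coordinates $\pm\xi(z)$ and $\pm\eta(z/h)$, $z\in\mathcal G\cap\mathcal I$. Take $y=d_n+u/a_n$. Since $a_n/\log n\to0$ and the limit in Lemma 2 is continuous, (2.3) follows. ∎

**Proof of Theorem 2.** The conditions of YYL, and (A1)–(A2), follow directly from the independence assumptions.

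(1) Condition (A3) holds with $q=4$. Put $y=(2\chi-\chi^2)/T\le1/T$, so that $L$ has transform $\chi/(1-y)$. We have

$$1+2y\le(1-y)^{-2}\le\{T/(T-1)\}^2.$$

Multiply by $\chi^2$ and integrate. With $K^{*j}$ denoting the $j$-fold convolution, this gives

$$\nu_0+\frac2T\{2K^{*3}(0)-K^{*4}(0)\}\le\nu_L\le\Big(\frac T{T-1}\Big)^2\nu_0.$$

The density $K^{*3}$ is symmetric and log-concave, so it is largest at zero. Thus $K^{*4}(0)=\int K^{*3}K\le K^{*3}(0)$. For $T\ge3$ we conclude that $\nu_0<\nu_L<T\nu_0$.

By Theorem 1, the supremum in (2.3), divided by $a_n$, tends to $1$ in probability. With YYL's variance, the same ratio tends to $\{\nu_L/(T\nu_0)\}^{1/2}<1$ if $\bar\sigma^2$ is read as printed, because $f=Tf_t$ here. It tends to $(\nu_L/\nu_0)^{1/2}>1$ if $\bar\sigma^2$ is read as in Section 2.2. Their centering constant is asymptotic to $a_n$, which proves the claim.

(2) Lemma 5 still applies. Let $k=(i,t)$ be the index of the largest $|V_l|$. It is independent of the design, and $|V_k|\ge n^{1/q_0}/\log n$ with probability tending to one.

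Choose $u_0$ with $L(u_0)\ne0$, and put $z=Z_k-u_0h$. With probability tending to one, $z\in\mathcal I$ and $|Z_{is}-z|>h\log^2n$ for all $s\ne t$. Lemma 5(2) then gives $|w_k(z)|\ge c/(nh)$.

Given the design, all the $|V_l|$ and the other signs, the two signs of $V_k$ are equally likely. At least one of them makes $|w(z)^\top V|\ge|w_k(z)V_k|$. So, with probability at least $1/2-o(1)$,

$$\sqrt{nh}\,|w(z)^\top V|\ge c\,n^{1/q_0-(1-\rho)/2}/\log n.$$

The exponent is positive, and Lemma 5(1) completes the proof. ∎

## References

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071–1095.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

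Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Fan, J. and Zhang, W. (2000). Simultaneous confidence bands and hypothesis testing in varying-coefficient models. *Scand. J. Statist.* 27, 715–731.

Li, G., Peng, H. and Tong, T. (2013). Simultaneous confidence band for nonparametric fixed effects panel data models. *Econom. Lett.* 119, 229–232.

Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* 38, 2388–2421.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27, 1443–1490.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* 79, 147–168.

Pickands, J., III (1969). Asymptotic properties of the maximum in a stationary Gaussian process. *Trans. Amer. Math. Soc.* 145, 75–86.

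Seleznjev, O. V. (1991). Limit theorems for maxima and crossings of a sequence of Gaussian processes and approximation of random processes. *J. Appl. Probab.* 28, 17–32.

Su, L. and Ullah, A. (2006). Profile likelihood estimation of partially linear panel data models with fixed effects. *Econom. Lett.* 92, 75–81.

Tan, Z., Hashorva, E. and Peng, Z. (2012). Asymptotics of maxima of strongly dependent Gaussian processes. *J. Appl. Probab.* 49, 1106–1118.

Yang, X., Yang, S. and Li, G. (2017). Simultaneous confidence band for partially linear panel data models with fixed effects. arXiv:1701.05647.

Zhang, J., Feng, S., Li, G. and Lian, H. (2011). Empirical likelihood inference for partially linear panel data models with fixed effects. *Econom. Lett.* 113, 165–167.
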